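# The High-Dimensional Multi-fidelity Bandit: Expensive First, Cheap Later

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-fidelity bandit, an expensive experiment comes with cheap approximations whose bias is bounded but otherwise arbitrary. We determine what such approximations are worth when the arms form a $d$-dimensional ball. For linear rewards, and for smooth strongly concave rewards, we find the minimax regret up to logarithmic factors, for any fixed number of fidelities and all costs, bias bounds and noise levels. An approximation with bias $\zeta\gg\epsilon/\sqrt d$ cannot by itself deliver accuracy $\epsilon$ in polynomially many plays. We show that it can nevertheless replace all but a fraction $\zeta^2/\epsilon^2$ of the expensive plays, and no more. Our strategy visits the fidelities in the reverse of the usual order: a few expensive plays supply a random starting point for a Langevin diffusion, which cheap plays then drive. We also find the minimax regret for $K$ arms with linear features.

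## 1 Introduction

Kandasamy, Dasarathy, Schneider and Póczos [1] introduced the multi-fidelity bandit to model experiments with cheap, biased substitutes, such as a short advertising trial or a simulation of a robot. Their algorithm, MF-UCB, discards poor arms at the cheap fidelities and moves the survivors to the expensive ones. Most later work follows the same plan.

Arms cannot be examined one at a time when each is a design with $d$ parameters and $d$ is large. The learner must extrapolate, and extrapolation magnifies bias. Even for linear rewards, polynomially many plays of an approximation with bias $\zeta$ can leave an error of about $\zeta\sqrt d$ [7, 8]. For a target accuracy $\epsilon$ between $\zeta$ and $\zeta\sqrt d$, the approximation ranks the arms well enough, but the learner cannot search it. Is it worth anything?

We show that it is. Consider two noiseless fidelities. The exact one alone needs order $d$ plays. With both, about $d\zeta^2/\epsilon^2$ exact plays are necessary and sufficient. For example, when $\zeta=\epsilon d^{-0.49}$, no polynomial number of cheap plays succeeds, but about $d^{0.02}$ exact plays and $d^{1.02}$ cheap plays do. Our contributions are as follows.

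1. A **formula** for the minimax regret with linear or smooth strongly concave rewards. It assumes no relation between the costs, bias bounds and noise levels.
2. An **algorithm**, MF-LANG, that attains it. The algorithm uses a weak random estimate of the gradient to extract an accurate estimate from a biased fidelity.
3. A matching **lower bound**, and matching bounds for finite sets of arms with linear features.

### Related Work

For unstructured arms, [2, 3] extend [1] to best-arm identification and to another notion of regret. Continuous arm sets have been treated with Gaussian processes [4] and hierarchical partitions [5, 6]. The worst-case guarantees of those methods are exponential in $d$. Multilevel Monte Carlo [12] has been applied to optimisation with biased gradients [13, 14], whereas we observe only values.

The closest results concern a single fidelity. Without bias, the regret is about $d\sqrt\Lambda$ after $\Lambda$ noisy plays in both of our classes [16, 17]. With bias, [7, 8] identify the factor $\sqrt d$ for linear rewards, and [9] gives the analogue for Lipschitz convex functions. Annealing and Langevin methods [10, 11] tolerate biases that shrink with the dimension. A costly initial phase also appears in ridge bandits [15]. We know of no earlier tight trade-off between fidelities in high dimensions.

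Several tools are borrowed. Averaging along the Ornstein–Uhlenbeck semigroup comes from Stein's method [18], and the Girsanov comparison from [19]. Lemma 5 combines Poisson rejection sampling [20] with Pisier's device for isolating the linear part of a function [21]. The concave instances in Appendix B are in the spirit of [17]. Appendix C builds on [7, 8, 12, 22].

## 2 The $d$-dimensional Multi-fidelity Bandit

The arms are the points of the Euclidean unit ball in $\mathbb R^d$. The mean reward $\mu$ belongs to one of two classes, and the learner knows which.

- **Linear:** $\mu(x)=\langle w,x\rangle$ with $\|w\|\le1$.
- **Concave:** $-2I\preceq\nabla^2\mu\preceq-\frac12I$, and the maximiser has norm at most $1/2$.

There are $M$ fidelities, with known costs $\lambda_m\ge1$, bias bounds $\zeta_1>\dots>\zeta_M=0$ and noise levels $\sigma_m\ge0$. Playing $x$ at fidelity $m$ costs $\lambda_m$ and returns an independent draw from a fixed law that depends measurably on $x$. This law has variance at most $\sigma_m^2$ and mean within $\zeta_m$ of $\mu(x)$. The biased means need not be linear, concave or continuous.

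**Regret.** The learner has a known capital $\Lambda\ge1$. A play that would overrun it is charged the remaining capital and returns nothing. The *gap* of $x$ is $\max\mu-\mu(x)$, which is at most $3$. Let $S(\epsilon)$ be the capital spent on arms with gap above $\epsilon$. The regret weights each gap by the capital spent on it:
$$R(\Lambda)=\int_0^3S(\epsilon)\,d\epsilon .$$
This is the regret of [1], apart from the treatment of the last play.

**Notation.** The letters $c,C$ denote positive absolute constants, and $z$ a fresh $N(0,I_d)$ vector. Put $L=2\lceil C_M\log(2d\Lambda)\rceil$, where $C_M$ is a sufficiently large constant depending only on $M$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors $L^C$. For $|\tau|<1$ write $\tau_\perp=\sqrt{1-\tau^2}$ and $T_\tau g(a)=\mathbb E\,g(\tau a+\tau_\perp z)$.

## 3 The Multi-Fidelity Langevin (MF-LANG) Algorithm

**Choice of fidelities.** At accuracy $\epsilon$, give fidelity $m$ a *threshold* and a *price*:
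$$n_m(\epsilon)=\max\Big\{1,\Big\lceil\frac{d\zeta_m^2}{\epsilon^2}\Big\rceil\Big\},\qquad p_m(\epsilon)=\lambda_m\Big(1+\frac{d(\zeta_m^2+\sigma_m^2)}{\epsilon^2}\Big).$$
Informally, the learner needs $d$ units of information, where one unit is what one exact evaluation reveals. Fidelity $m$ supplies units at price $p_m$, but only from the $n_m$-th unit onwards. The best price for the $n$-th unit is
$$P_n(\epsilon)=\min\{p_m(\epsilon):n_m(\epsilon)\le n\}.\tag{1}$$
Break ties towards larger $m$. The minimising $m$ is then nonincreasing in $n$.

**Readings.** For positive $\xi\ge\zeta_m$, a *reading of accuracy $\xi$* at fidelity $m$ is the median of $8L$ averages, each of $1+\lfloor4\sigma_m^2/\xi^2\rfloor$ plays of one arm $x$. By the Chebyshev and Hoeffding inequalities, it is within $2\xi$ of $\mu(x)$ with probability at least $1-e^{-L}$.

**Estimating a gradient.** The main routine, SLOPE, receives a scale $\epsilon$ and a known map from the unit ball into the arms. Let $f$ be $\mu$ composed with that map. The routine is used when $\nabla f$ stays close to one unknown vector $v$ with $\|v\|\le\epsilon$. Rescale by setting
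$$\theta=v/\epsilon,\qquad\bar\epsilon=\epsilon/L^2,\qquad F(y)=\frac{L\sqrt d}{\epsilon}\,f\Big(\frac y{L\sqrt d}\Big).$$
When using fidelity $m$, put
$$n=n_m(\bar\epsilon),\qquad\beta=\frac{\sqrt n}2,\qquad\eta=\frac2{L^4n^2}.$$
Let $Y(y)$ be a reading of accuracy $\bar\epsilon\sqrt{n/d}$, rescaled in the same way as $F$. Let $g(y)$ be its mean, with the negligible modifications given at the start of Appendix A. Smooth $g$ by
$$\bar g=4\int_{1/4}^{1/2}T_\tau g\,\frac{d\tau}\tau.\tag{2}$$
A *run* from $a_0$ is the following process on $[0,1]$, where $\underline t$ is $t$ rounded down to a multiple of $\eta$:
$$da_t=-a_t\,dt+dV_t,\qquad dV_t=\beta\nabla\bar g(a_{\underline t})\,dt+\sqrt2\,dW_t,\qquad V_0=0.\tag{3}$$
Lemma 5 generates each of the $1/\eta$ Gaussian increments of $V$ from at most $2L^2$ readings. The learner fills in $V$ with Brownian bridges. If $\|a_t\|>L\sqrt d$ at a grid time, the run *halts*: it makes no more plays, and $V$ continues with zero drift.

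> **Algorithm 1: SLOPE**
>
> 1. Split $\{1,\dots,d\}$ into the $J\le M$ intervals on which the minimiser in (1), at accuracy $\bar\epsilon$, is constant. Let their left endpoints be $1=k_1<\dots<k_J$, and set $k_{J+1}=10^7d$.
> 2. For $j=1,\dots,J$, use the fidelity of the $j$-th interval as follows.
>    - Make $N=\lceil8k_{j+1}/n\rceil$ runs. Start each from $a_0=z$ if $j=1$, and from $a_0=\beta Z+\sqrt{1-\beta^2/k}\,z$ otherwise.
>    - Set $Z$ to the average of the $N$ vectors $V_1/\beta$, and set $k=Nn/8$.
> 3. Perform step 2 independently $L$ times. Return $\epsilon Z$ for a final $Z$ within $2/300$ of more than half of the final values, or $0$ if there is none.

MF-LANG performs gradient ascent, calling SLOPE on shrinking balls around the current point. Appendix A.4 gives the radii and step sizes. Within each pass of step 2, the fidelities go from more accurate to less accurate.

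## 4 Analysis

Our bounds are stated in terms of the total price of $d$ units of information:
$$\mathcal C(\epsilon)=\sum_{n=1}^dP_n(\epsilon),\qquad\mathcal R(\Lambda)=\sup_{0<\epsilon\le1}\epsilon\,\min\{\Lambda,\mathcal C(\epsilon)\}.$$
The price $P_n(\epsilon)$ is nonincreasing in both $n$ and $\epsilon$. In particular,
$$\max_{n\le d}nP_n(\epsilon)\le\mathcal C(\epsilon)\le(1+\log d)\max_{n\le d}nP_n(\epsilon).\tag{4}$$

### 4.1 Regret Bound for MF-LANG

**Theorem 1.** *In either class, with probability at least $1-1/\Lambda$, MF-LANG satisfies*
$$S(\epsilon)\lesssim\mathcal C(\epsilon/L^3)\qquad\text{for all }\epsilon\ge2/\Lambda.$$
*Consequently $\mathbb E R(\Lambda)\lesssim\mathcal R(\Lambda)$.*

Bias enters the bound in two ways. It determines when a fidelity becomes usable. After that, it affects the price exactly as noise of the same size does.

### 4.2 Lower Bound

**Theorem 2.** *Fix either class, any strategy, and $0<\epsilon\le L^{-2}$. There is an instance with Gaussian observations of variances $\sigma_m^2$ on which*
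$$\mathbb E S(\epsilon)\gtrsim\min\{\Lambda,\mathcal C(L^2\epsilon)\}.$$
*Together with Theorem 1, this shows that the minimax regret is $\asymp\mathcal R(\Lambda)$ in both classes.*

### 4.3 Finitely Many Arms

Now let the reward be linear, and restrict play and the benchmark to a known set of at most $K$ arms, where $K\ge\max\{2,d\}$. Define
$$\kappa(\xi)=\min_{m:\,\zeta_m\le\xi}\lambda_m\Big(1+\frac{\sigma_m^2}{\xi^2}\Big),\qquad\mathcal C_K(\epsilon)=\min\Big\{K\kappa(\epsilon),\ \sum_{n=1}^d\kappa\big(\epsilon\sqrt{n/d}\big)\Big\}.$$

**Theorem 3.** *The minimax regret, in the worst case over such arm sets, is $\sup_{0<\epsilon\le1}\epsilon\min\{\Lambda,\mathcal C_K(\epsilon)\}$ up to a factor $C\log^C(2K\Lambda)$.*

This theorem relies on a union bound over the arms. Applied to a net of the ball, it would lose powers of $d$.

## 5 Proof Sketches

### 5.1 Theorem 1

Let $h$ be the rescaled bias, smoothed to $\bar h$ as in (2). The error in the gradient is $H=\nabla\bar h$, which can be far longer than $\theta$. Two facts control it along a run.

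First, $\bar h$ is bounded, so the diffusion cannot keep climbing it. Itô's formula then shows that $\langle H,\theta+H\rangle$ is, on average, at most a small constant. This still allows the bias to cancel the signal, with $H=-\theta$.

Second, the accurate plays give $a_0$ a law close in relative entropy to the stationary law of the diffusion. The process stays close to that law, whether or not it mixes. Its mean therefore stays near $\beta\theta$, which rules out cancellation.

Together these facts make $H$ small in mean square. All the runs of a stage can share one estimate $Z$, so the accurate plays are paid for once. This yields the following proposition, which does not use concavity.

**Proposition 4.** *There is $\delta_0\in(0,1)$, depending only on $M$, with the following property. Suppose $\|v\|\le\epsilon$ and $\|\nabla f-v\|\le\delta_0\epsilon$ on the unit ball. Then SLOPE spends capital $\lesssim\mathcal C(\epsilon/L^2)$, and its output is within $\epsilon/100$ of $v$ with probability at least $1-1/(L\Lambda)$.*

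### 5.2 Theorem 2

Give the unknown parameter a Gaussian prior. With $n$ units of information, the learner cannot find an arm whose mean differs from its prior value by much more than $\epsilon\sqrt{n/d}$. Fidelities with larger bias can therefore report the prior value and reveal nothing. The remaining fidelities use their bias to imitate noise, which forces the prices $p_m$.

## 6 Two Examples

Take $M=2$, $\lambda_1=1$, $\lambda_2=\lambda$ and $\zeta_1=\zeta\le1$.

**No noise.** For $2\epsilon/\sqrt d\le\zeta\le\epsilon$,
$$\mathcal C(\epsilon)\asymp\min\big\{\lambda d,\ (\lambda+d)\,d\zeta^2/\epsilon^2\big\}.$$
The second term is the cost of $d\zeta^2/\epsilon^2$ exact plays and $d^2\zeta^2/\epsilon^2$ cheap ones.

**Unit noise at both fidelities.** Here
$$\mathcal R(\Lambda)\asymp\min\Big\{\Lambda,\ d\sqrt\Lambda+\min\big(\sqrt d\,\zeta\Lambda,\ \ \sqrt{d\zeta}\,\lambda^{1/4}\Lambda^{3/4},\ \ d\sqrt{\lambda\Lambda}\big)\Big\}.$$
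In the inner minimum, the first and last terms are the known rates for using one fidelity. The middle term improves on both by a factor of up to $d^{1/4}$.

## 7 Conclusion

In high dimensions, a cheap fidelity becomes usable once enough accurate information has been collected, and the amount required is quadratic in its bias. This determines the minimax regret for linear and smooth strongly concave rewards.

The results have limits. We have not optimised the logarithms, and $C_M$ is doubly exponential in $M$. As in [1], the bias bounds are known and the biases do not react to the learner. We do not determine the dependence on the condition number or treat nonsmooth concave rewards.

## A Upper Bound

Fix a call to SLOPE that satisfies the hypothesis of Proposition 4, and condition on everything before it. We choose $\delta_0$ in A.3 and take $C_M$ large enough that $L\ge4/\delta_0$.

On the ball of radius $L\sqrt d$ we have $F=\langle\theta,\cdot\rangle+\ell$, where $\ell$ is $\delta_0$-Lipschitz. Extend $\ell$ to $\mathbb R^d$ by composing it with the projection onto that ball. This also extends $F$.

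For the analysis we use *ideal readings*. Inside the ball, clip $Y(y)$ to $F(y)\pm B$, where
$$B=2\sqrt n/L\le\delta_0\beta.$$
This changes a reading with probability at most $e^{-L}$. Outside the ball, set $Y(y)=F(y)$. The function $g$ in (2) is the mean of the ideal reading. Thus
$$g=\langle\theta,\cdot\rangle+\ell+h,\qquad|h|\le B,$$
where $h$ is deterministic and measurable. Since $\nabla T_\tau=\tau T_\tau\nabla$ on Lipschitz functions,
$$\nabla\bar g=\theta+\nabla\bar\ell+\nabla\bar h,\qquad\|\nabla\bar\ell\|\le\delta_0.\tag{5}$$

### A.1 Generating the Increments

**Lemma 5.** *Given $a$ with $\|a\|\le L\sqrt d$, at most $2L^2$ readings suffice to sample within total variation $e^{-cL}$ of $N(\eta\beta\nabla\bar g(a),2\eta I)$.*

*Proof.* We first use ideal readings. For $u\in\mathbb R^d$, draw $\tau$ uniformly from $[1/4,1/2]$ and set
$$\Psi(u)=\frac{Y(\tau a+\tau_\perp u)-Y(\tau a-\tau_\perp u)}{2\tau_\perp}.$$
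Differentiating the Gaussian density gives $\nabla T_\tau g(a)=(\tau/\tau_\perp)\mathbb E[z\,g(\tau a+\tau_\perp z)]$. Hence $\mathbb E[z\Psi(z)]=\nabla\bar g(a)$.

Given $\tau$, $\Psi(u)$ is within $2B$ of an odd $2$-Lipschitz function of $u$. By Gaussian concentration, clipping $\Psi$ to $\pm L\sqrt n$ changes $\Psi(z)$ by at most $e^{-cL}$ in root mean square. It therefore changes $\mathbb E[z\Psi(z)]$ by at most $e^{-cL}$ in norm. Let $\psi(u)\in[-1,1]$ be the mean of the clipped value divided by $L\sqrt n$, and let $b=\mathbb E[z\psi(z)]$. Then $\|b\|\le1$.

Bernstein's inequality states that $|p'(0)|\le2L\sup_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $L$. By Hahn–Banach, there is a signed measure $\omega$ on $[-1/2,1/2]$, of total variation norm at most $1$, with
$$\int\rho^k\,\omega(d\rho)=\frac{\mathbf 1\{k=1\}}{2L}\qquad(0\le k\le L).$$
Put $q=\int T_\rho\psi\,\omega(d\rho)$. The operator $T_\rho$ multiplies the Hermite component of degree $k$ by $\rho^k$. Therefore
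$$q(u)=\frac{\langle b,u\rangle}{2L}+r(u),\qquad\mathbb E\,r(z)^2\le4^{-L}.$$
One evaluation of $\Psi$ gives an unbiased estimate $Q\in[-1,1]$ of $q(u)$. Draw $\rho$ from $|\omega|/\|\omega\|$, evaluate the clipped and normalised $\Psi$ at $\rho u+\rho_\perp z$, and multiply by $\|\omega\|$ and by the sign of $\omega$ at $\rho$.

Now repeat the following trial until it accepts. Draw $u\sim N(0,I)$ and $N'\sim\mathrm{Poisson}(2)$, form $N'$ independent estimates $Q_i$ of $q(u)$, and accept $u$ with probability $\prod_i(1+Q_i)/2$. Given $u$, the acceptance probability is $e^{q(u)-1}\ge e^{-2}$. So the output has density proportional to $e^q$ with respect to $N(0,I)$.

Use $|e^q-e^{q-r}|\le|r|(e^q+e^{q-r})$ and Cauchy–Schwarz. The output is then within total variation $C2^{-L}$ of $N(b/2L,I)$. Multiply it by $\sqrt{2\eta}$. This gives the required law, up to $e^{-cL}$, because $\sqrt{2\eta}/(2L^2\sqrt n)=\eta\beta$.

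The actual sampler returns $0$ if it needs more than $L$ trials, if some $N'$ exceeds $L$, or if an argument of $\Psi$ has norm above $L\sqrt d/2$. Each such argument is standard Gaussian, so these events have total probability at most $e^{-cL}$. Otherwise all readings lie in the ball, and they equal the ideal ones except with probability $2L^2e^{-L}$. ∎

### A.2 Analysis of One Run

Let $\mathcal L=\Delta-\langle a,\nabla\rangle$ be the Ornstein–Uhlenbeck generator.

**Lemma 6.** *The function $\bar h$ is smooth. Everywhere on $\mathbb R^d$, each of $|\bar h|$, $|\mathcal L\bar h|$, $\|\nabla\bar h\|$, $\|\nabla^2\bar h\|_F$ and $\|\mathcal L\nabla\bar h\|$ is at most $CB$.*

*Proof.* Differentiate the Gaussian density. With $h$ evaluated at $\tau a+\tau_\perp z$,
$$\nabla T_\tau h=\frac\tau{\tau_\perp}\mathbb E[zh],\qquad\nabla^2T_\tau h=\frac{\tau^2}{\tau_\perp^2}\mathbb E[(zz^\top-I)h].$$
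Bessel's inequality bounds the Euclidean norm of the first expectation by $B$, and the Frobenius norm of the second by $\sqrt2B$. This handles $\bar h$ and its first two derivatives.

The semigroup identity $\mathcal LT_\tau=-\tau\partial_\tau T_\tau$ gives
$$\mathcal L\bar h=4(T_{1/4}h-T_{1/2}h).$$
So $\mathcal L\bar h$ and its gradient are bounded by $CB$. Finally, $\mathcal L\nabla\bar h=\nabla\mathcal L\bar h+\nabla\bar h$. ∎

Call $Z$ a *seed of size $k$ and error $\delta$* if
$$Z=\theta+U+G/\sqrt k,\qquad G\sim N(0,I),\qquad\mathbb E\|U\|^2\le\delta.$$
The vectors $U$ and $G$ may be dependent.

**Lemma 7.** *Let $\delta_0\le\delta\le1$ and $n\le d$. Consider a run with exactly Gaussian increments. Suppose that either*

- *$a_0=\beta Z+\sqrt{1-\beta^2/k}\,z$ for a seed $Z$ of size $k\ge n$ and error $\delta$, or*
- *$n=1$ and $a_0=z$.*

*Then $V_1/\beta=\theta+U'+\sqrt{8/n}\,W_1$ with $\mathbb E\|U'\|^2\le C_0\sqrt\delta$, where $C_0\ge1$ is absolute.*

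*Proof.* We ignore halting until Step 4. Put $H_t=\nabla\bar h(a_t)$. By (5),
$$\nabla\bar g(a_{\underline t})=\theta+H_t+D_t,\qquad D_t=\nabla\bar\ell(a_{\underline t})+H_{\underline t}-H_t.$$

*Step 1: discretisation.* Itô's formula gives
$$dH_t=\big[\mathcal L\nabla\bar h(a_t)+\beta\nabla^2\bar h(a_t)\nabla\bar g(a_{\underline t})\big]dt+\sqrt2\,\nabla^2\bar h(a_t)\,dW_t.$$
By Lemma 6, $\beta\|\nabla\bar g\|\le\beta(2+CB)\le Cn$. Itô's isometry then gives
$$\mathbb E\|H_t-H_{\underline t}\|^2\le CB^2(\eta^2n^2+\eta)\le C/L^6.$$
Hence
$$\mathbb E\|D_t\|^2\le C\delta^2.\tag{6}$$
If $n=1$, then $\|H_t\|\le C/L$, so (9) below holds and we go directly to Step 4. Steps 2 and 3 treat the start from a seed.

*Step 2: the mean stays near $\beta\theta$.* Let $\gamma=N(\beta\theta,I)$, and let $\nu_t$ be the law of $a_t$. The vector $a_0-\beta U$ has law $\gamma$. Given $(U,G)$, the vectors $a_0$ and $a_0-\beta U$ are Gaussian with common covariance at least $\frac34I$. By joint convexity of relative entropy,
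$$\mathrm{KL}(\nu_0\|\gamma)\le\delta\beta^2.$$
Let $\pi$ have density proportional to $e^{\beta\bar h}$ with respect to $\gamma$. By Lemma 6,
$$|\log(d\pi/d\gamma)|\le C\beta B\le C\delta\beta^2.\tag{7}$$
The law $\pi$ is stationary for the Langevin diffusion
$$da_t=\big(-a_t+\beta\theta+\beta\nabla\bar h(a_t)\big)dt+\sqrt2\,dW_t,$$
whose drift is Lipschitz. The drift in (3) differs from it by the bounded adapted term $\beta D_t$. Compare (3) with this diffusion started from $\pi$. Girsanov's theorem and data processing give, for $t\le1$,
$$\mathrm{KL}(\nu_t\|\pi)\le\mathrm{KL}(\nu_0\|\pi)+\frac{\beta^2}4\int_0^1\mathbb E\|D_u\|^2du.$$
With (6) and (7), this yields $\mathrm{KL}(\nu_t\|\gamma)\le C\delta\beta^2$. Since $\|\mathbb Ea_t-\beta\theta\|^2\le2\,\mathrm{KL}(\nu_t\|\gamma)$, we get $\|\mathbb Ea_t-\beta\theta\|\le C\sqrt\delta\,\beta$.

Taking expectations in (3),
$$\beta\int_0^1\mathbb E(H_t+D_t)\,dt=\mathbb Ea_1-\mathbb Ea_0+\int_0^1(\mathbb Ea_t-\beta\theta)\,dt.$$
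Therefore
$$\Big\|\int_0^1\mathbb EH_t\,dt\Big\|\le C\sqrt\delta.\tag{8}$$

*Step 3: the gradient of the bias is small.* Itô's formula for $\bar h(a_t)$ gives
$$\mathbb E\bar h(a_1)-\mathbb E\bar h(a_0)=\int_0^1\mathbb E\big[\mathcal L\bar h(a_t)+\beta\langle H_t,\theta+H_t+D_t\rangle\big]dt.$$
Rearrange, using Lemma 6 and $\|\theta\|\le1$:
$$\int_0^1\mathbb E\|H_t\|^2dt\le\frac{CB}\beta+\Big\|\int_0^1\mathbb EH_t\,dt\Big\|+\frac12\int_0^1\mathbb E\big(\|H_t\|^2+\|D_t\|^2\big)dt.$$
By (6), (8) and $B\le\delta\beta$,
$$\int_0^1\mathbb E\|H_t\|^2dt\le C\sqrt\delta.\tag{9}$$

*Step 4: halting.* Solving (3),
$$a_t=e^{-t}a_0+\beta\int_0^te^{u-t}(\theta+H_u+D_u)\,du+\sqrt2\,e^{-t}\int_0^te^u\,dW_u.$$
Doob's inequality, (6) and (9) give $\mathbb E\sup_{t\le1}\|a_t\|^2\le C(d+\beta^2)\le Cd$. So the run halts with probability at most $C/L^2$.

Let $t_*$ be the halting time, or $1$ if the run does not halt. The halted run satisfies the claimed identity with
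$$U'=\int_0^{t_*}(H_t+D_t)\,dt-(1-t_*)\theta.$$
By (6) and (9), $\mathbb E\|U'\|^2\le C\sqrt\delta+C/L^2\le C_0\sqrt\delta$. ∎

### A.3 Proof of Proposition 4

Choose $\delta_0$ so that $C_0^2\,\delta_0^{2^{-M}}\le10^{-7}$. First suppose that all increments are exactly Gaussian.

The Brownian motions of the $N$ runs in a stage are independent. By Lemma 7 and convexity of $\|\cdot\|^2$, stage $j$ turns a seed of error $\delta$ into a seed of size $Nn/8\ge k_{j+1}$ and error $C_0\sqrt\delta$. The lemma applies because the fidelity of stage $j$ has $n\le k_j$. The first stage has $n=1$ and needs no seed, and there we take $\delta=\delta_0$.

By induction, the error after stage $j$ is at most $C_0^2\delta_0^{2^{-j}}$. The final seed therefore has $\mathbb E\|Z-\theta\|^2\le4\cdot10^{-7}$. It is within $1/300$ of $\theta$ with probability at least $0.96$. With probability $1-e^{-cL}$, this holds for more than half of the $L$ repetitions. The vector selected in step 3 is then within $1/100$ of $\theta$.

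There are at most $CML^5d^2$ increments in total. By Lemma 5, the actual algorithm can be coupled with the exact one except with probability $CML^5d^2e^{-cL}$. For large $C_M$, the total failure probability is at most $1/(L\Lambda)$.

Stage $j$ takes $\lesssim nk_{j+1}$ readings. Each costs $\lesssim\lambda_m(1+d\sigma_m^2/(n\bar\epsilon^2))$. Since $n\le1+d\zeta_m^2/\bar\epsilon^2$, the stage costs $\lesssim k_{j+1}p_m(\bar\epsilon)$. Let $k'$ be the right endpoint of the $j$-th interval. Then $k_{j+1}\le Ck'$ and $p_m(\bar\epsilon)=P_{k'}(\bar\epsilon)$. By (4), the stage costs $\lesssim\mathcal C(\bar\epsilon)$. Summing over stages and repetitions proves the claim. ∎

### A.4 Proof of Theorem 1

MF-LANG makes $O(\log2\Lambda)\le L$ calls to SLOPE. With probability at least $1-1/\Lambda$ they all succeed, and we work on that event.

*Concave rewards.* For later use, let $\varphi$ be $\mu$ composed with a known map from the unit ball into the arms, with $\max\varphi=\max\mu$. Suppose that $-2sI\preceq\nabla^2\varphi\preceq-\frac s2I$ for a known $s\le1$, and that the maximiser $x_*$ has norm at most $1/2$. The concave class is the case $\varphi=\mu$, $s=1$.

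Start at $x_0=0$ and put $r_i=0.8^i/2$. We maintain $\|x_i\|\le1/2$ and $\|x_i-x_*\|\le r_i$. In phase $i$, call SLOPE with
$$f(u)=\varphi(x_i+\delta_0r_iu),\qquad\epsilon_i=2s\delta_0r_i^2.$$
The vector $v=\delta_0r_i\nabla\varphi(x_i)$ satisfies $\|v\|\le\epsilon_i$ and $\|\nabla f-v\|\le\delta_0\epsilon_i$, so Proposition 4 applies. Given its output $\hat v$, let $x_{i+1}$ be the projection of $x_i+\hat v/(2s\delta_0r_i)$ onto the ball of radius $1/2$. An exact gradient step of size $1/(2s)$ contracts the distance to $x_*$ by a factor $3/4$. The estimation error adds at most $r_i/100$, so the invariant is preserved.

Every arm played in phase $i$ has gap at most $4sr_i^2\le L\epsilon_i$. Once $r_i^2\le1/\Lambda$, spend the remaining capital on $x_i$, whose gap is at most $1/\Lambda$.

*Linear rewards.* Call SLOPE with $f=\mu$ at scales $\epsilon_i=2^{-i}$, $i\ge0$, maintaining $\|w\|\le\epsilon_i$. All gaps are then at most $2\epsilon_i$. If $\|\hat v\|\le0.49\epsilon_i$, then $\|w\|\le\epsilon_{i+1}$ and we continue. If $\epsilon_i\le1/\Lambda$, we spend the remaining capital on any arm.

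Otherwise some call has $\|\hat v\|>0.49\epsilon_i$, and hence $\|\hat v-w\|\le\|\hat v\|/49$. Let $e=\hat v/\|\hat v\|$, let $\Pi$ be the projection orthogonal to $e$, and set
$$\varphi(x)=\mu\Big(\tfrac12\Pi x+\sqrt{1-\|x\|^2/4}\;e\Big).$$
The argument of $\mu$ lies in the unit ball. The eigenvalues of $-\nabla^2\varphi$ lie between $0.25\langle w,e\rangle$ and $0.39\langle w,e\rangle$. The maximum of $\varphi$ is $\|w\|$, attained at $2\Pi w/\|w\|$, which has norm at most $1/24$. So we continue with the concave algorithm, taking $s=\|\hat v\|/4$.

*The bounds.* In both classes, a call at scale $\epsilon_i$ plays only arms with gap at most $L\epsilon_i$. For $\epsilon\ge2/\Lambda$, only calls with $\epsilon_i\ge\epsilon/L$ contribute to $S(\epsilon)$. Each costs $\lesssim\mathcal C(\epsilon/L^3)$, which proves the first claim.

Since also $S(\epsilon)\le\Lambda$, we have $S(\epsilon)\lesssim\mathcal R(\Lambda)/\epsilon$ on $[2/\Lambda,3]$. Integrating gives $R(\Lambda)\lesssim1+\mathcal R(\Lambda)$. The failure event adds at most $3$ to the expectation, and $\mathcal R(\Lambda)\ge1$. ∎

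## B Lower Bound

We prove Theorem 2. Put $\epsilon'=L^2\epsilon\le1$ and $\alpha=\epsilon'/(L\sqrt d)$. Choose $n\le d$ maximising $nP_n$, where $P_n=P_n(\epsilon')$. Call fidelity $m$ *fine* if $\zeta_m\le\epsilon'\sqrt{n/d}$, and *coarse* otherwise.

**Rewards.** Draw $G\sim N(0,I)$ and set
$$\mu(x)=\mu_0(x)+\alpha\langle G,\phi(x)\rangle,$$
where $\mu_0\le0$ and $\|\phi\|\le1$ are specified below. Let $\mathcal E$ be the event $\sqrt d/20\le\|G\|\le10\sqrt d$. The bound $\mathbb P(\chi_d^2\le ud)\le(eu)^{d/2}$ for $u<1$ and Markov's inequality give $\mathbb P(\mathcal E)\ge0.9$.

For the linear class, take $\mu_0=0$ and $\phi(x)=x$. On $\mathcal E$ we have $\alpha\|G\|\le1$ and $\max\mu\ge\alpha\sqrt d/20$.

For the concave class, take
$$\mu_0(x)=-\frac{\|x\|^2}2,\qquad\phi(x)=\frac x{\sqrt{r^2+\|x\|^2}},\qquad r^2=60\alpha\sqrt d\le1.$$
Direct differentiation bounds the operator norm of $\nabla^2\langle G,\phi\rangle$ by $3\|G\|/r^2$. On $\mathcal E$, therefore, $-\frac32I\preceq\nabla^2\mu\preceq-\frac12I$. As $\nabla\mu(0)=\alpha G/r$, the maximiser has norm at most $2\alpha\|G\|/r\le r/3$. Also $\max\mu\ge\|\nabla\mu(0)\|^2/3\ge\alpha\sqrt d/72000$.

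**Fidelities.** Every observation has added $N(0,\sigma_m^2)$ noise. The means are as follows.

1. A coarse fidelity has mean $\mu_0(x)$ if $|\mu(x)-\mu_0(x)|\le\zeta_m$, and mean $\mu(x)$ otherwise.
2. A fine fidelity with $\sigma_m\ge\zeta_m$ has mean $\mu(x)$.
3. A fine fidelity with $\sigma_m<\zeta_m$ has mean $\mu_0(x)+\alpha\langle G,y\rangle+\chi_{m,y}$. Here $y$ is $\phi(x)$ rounded to a finite $\zeta_m/2$-net inside the unit ball. The $\chi_{m,y}$ are independent $N(0,\zeta_m^2/L^2)$ variables, drawn once before play and clipped to $\pm\zeta_m/2$.

Every realisation of $(G,\chi)$ in $\mathcal E$ is a valid instance.

**A reference experiment.** Change the construction so that coarse fidelities always have mean $\mu_0$ and the $\chi_{m,y}$ are not clipped. Run the strategy until it has spent
$$b=\min\{\Lambda,\,10^{-15}nP_n\}.$$
Let $\mathcal H$ contain the strategy's randomness, all arms played or in progress, all completed observations, and the added noise of completed plays of type 3.

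Coarse plays carry no information about $G$. Nor do repeated visits to a net point at a fidelity of type 3. Every other play observes $\langle G,y\rangle$, for a known $y$ with $\|y\|\le1$, plus fresh Gaussian noise of variance
$$\varsigma^2\ge d\max\{\zeta_m,\sigma_m\}^2/\epsilon'^2.$$
So $G$ given $\mathcal H$ has law $N(\bar G,\Sigma)$ with $\Sigma\preceq I$. With $\Sigma$ denoting the current posterior covariance, each informative play lowers its trace by
$$\frac{\|\Sigma y\|^2}{y^\top\Sigma y+\varsigma^2}\le\frac1{1+\varsigma^2}\le\frac{2\lambda_m}{P_n},$$
where $0/0=0$. Hence $\mathbb E\|\bar G\|^2=d-\mathbb E\operatorname{tr}\Sigma\le2b/P_n$.

At most $\Lambda+1$ plays are started. Each of the following events has probability at least $0.99$.

- $\|\bar G\|\le10^{-6}\sqrt n$, by Markov's inequality.
- $|\langle G-\bar G,\phi(x)\rangle|\le L/2$ for every arm played, by a Gaussian union bound given $\mathcal H$.
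- No $\chi_{m,y}$ that is used exceeds $\zeta_m/2$ in absolute value, by a union bound over first visits.

On their intersection, every arm played satisfies
$$|\mu(x)-\mu_0(x)|\le\alpha L\sqrt n=\epsilon'\sqrt{n/d}.$$
This is below $\zeta_m$ for every coarse $m$. By induction over the plays, the real and reference experiments then coincide when driven by the same randomness.

**Capital spent on poor arms.** Choose a uniform point of $[0,b]$, and let $x$ be the arm on which that part of the capital is spent in the reference experiment. Given $\mathcal H$ and the chosen point, $\langle G-\bar G,\phi(x)\rangle\le0$ with probability at least $1/2$. With probability at least $1/3$, this holds together with $\mathcal E$ and the three events above. Then $\mu(x)\le10^{-6}\alpha\sqrt d$, so the gap of $x$ exceeds $10^{-5}\alpha\sqrt d\ge\epsilon$.

Thus $\mathbb E[S(\epsilon)\mathbf 1_{\mathcal E}]\ge b/3$ in the real experiment, and some valid instance has $\mathbb ES(\epsilon)\ge b/3$. By (4), $b\gtrsim\min\{\Lambda,\mathcal C(\epsilon')\}$. Finally, $R(\Lambda)\ge\epsilon S(\epsilon)$, and optimising over $\epsilon'$ gives the regret bound. ∎

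## C Finitely Many Arms

We prove Theorem 3. In this appendix $L=\lceil C\log(2K\Lambda)\rceil$. The function $\kappa$ is nonincreasing, and a reading of accuracy $\xi$ costs $\lesssim\kappa(\xi)$ at the best fidelity.

**Upper bound.** As in Appendix A, we may treat readings of accuracy $\xi$ as clipped to $\mu(x)\pm2\xi$.

Use phases $\epsilon=1/2,1/4,\dots$. Each begins with estimates $\hat\mu$ within $2\epsilon$ on the active arms, initially $\hat\mu=0$. It computes estimates within $\epsilon$ and discards arms whose estimate is more than $2\epsilon$ below the largest. An optimal arm always survives, and arms played in the phase have gap at most $8\epsilon$. After $O(\log2\Lambda)$ phases, play any survivor. It suffices to compute the new estimates at cost $\lesssim\mathcal C_K(\epsilon/4)$.

Reading every active arm costs $\lesssim K\kappa(\epsilon/4)$. For the other term, use the Kiefer–Wolfowitz theorem [23]. It gives a random active arm $X$ such that $\Sigma=\mathbb EXX^\top$ is invertible on the span of the active arms and $x^\top\Sigma^{-1}x\le d$ for each of them. With $A_x=x^\top\Sigma^{-1}X$, we have $\mathbb E[A_x\mu(X)]=\mu(x)$ and $\mathbb EA_x^2\le d$.

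Let $J=\lfloor\log_2d\rfloor$ and $\xi_j=(\epsilon/4)\sqrt{2^j/d}$. For $0\le j\le J$, let $Y_j$ be a reading of $X$ of accuracy $\xi_j$, and let $Y_{J+1}=\hat\mu(X)$. Then $|\mathbb E[A_xY_0]-\mu(x)|\le\epsilon/2$, and
$$\mathbb E[A_xY_0]=\mathbb E[A_x\hat\mu(X)]+\sum_{j=0}^J\mathbb E[A_x(Y_j-Y_{j+1})].$$
The first term is known. Since $|Y_j-Y_{j+1}|\le C\xi_j$, the variable in the $j$-th summand has second moment at most $C2^j\epsilon^2$. A median of means of $C2^jL^3$ draws estimates that summand within $\epsilon/(2J+2)$ for all active $x$, except with probability $Ke^{-L}$. The cost is
$$\lesssim\sum_j2^j\kappa(\xi_j)\lesssim\sum_{n=1}^d\kappa\big((\epsilon/4)\sqrt{n/d}\big).$$
Use the cheaper of the two methods. Failures contribute $O(1)$ expected regret.

**Lower bound.** Fix $\epsilon'\le1$ and put $\epsilon=\epsilon'/L$. Take unit vectors $x_1,\dots,x_{K'}$, with $2\le K'\le K$ and pairwise inner products at most $1/2$. Instance $i$ has reward $\mu_i=\epsilon\langle x_i,\cdot\rangle$, so every arm other than $x_i$ has gap at least $\epsilon/2$. Fidelity $m$ has Gaussian noise, and its mean is $0$ if $|\mu_i(x)|\le\zeta_m$ and $\mu_i(x)$ otherwise. Define
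$$\frac1{\bar\kappa}=\max_x\frac1{K'}\sum_{i:\,\mu_i(x)\ne0}\frac1{\kappa(|\mu_i(x)|)},\qquad b=\min\{\Lambda,\bar\kappa/50\}.$$

Compare with the null instance, whose means are all zero. A play $(x,m)$ has a different law in instance $i$ only if $|\mu_i(x)|>\zeta_m$. In that case
$$\min\{1,\mu_i(x)^2/\sigma_m^2\}\le2\lambda_m/\kappa(|\mu_i(x)|).$$
Let $\Gamma_i$ be the null expectation of the sum of the left side over such plays completed within capital $b$. The average of $\Gamma_i$ over $i$ is at most $1/25$.

Stop just before the first such play with $|\mu_i(x)|>\sigma_m$. This happens with null probability at most $\Gamma_i$, and the stopped experiments have relative entropy at most $\Gamma_i/2$. By Pinsker's inequality, the probability of any event in instance $i$ is at least its null probability minus $\Gamma_i+\sqrt{\Gamma_i}/2$.

Under the null, a uniform point of the first $b$ units of capital is spent away from $x_i$ with probability at least $1/2$, on average over $i$. So for some $i$ this probability is at least $1/3$ in instance $i$. The regret there is at least $\epsilon b/6$. It remains to choose the vectors so that $\bar\kappa\gtrsim\mathcal C_K(\epsilon')$.

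If $d<L$, take two opposite vectors. Then $\bar\kappa=\kappa(\epsilon)\ge\kappa(\epsilon'/\sqrt d)\ge\mathcal C_K(\epsilon')/L$.

If $d\ge L$, choose $n\le d$ maximising $n\kappa(\epsilon'\sqrt{n/d})$. Take $k=\lceil n/L\rceil$ orthogonal subspaces, each of dimension
$$D=\lfloor d/k\rfloor\ge\max\{L/4,\ d/(2n)\}.$$
Distribute $K$ normalised random sign vectors evenly among them. By Hoeffding's inequality, some outcome has all pairwise inner products at most
$$2\sqrt{\log K/D}\le\min\{1/2,\ L\sqrt{n/d}\}$$
in absolute value. Each subspace contains at most $2K/k$ arms. Hence
$$\frac1{\bar\kappa}\le\frac1{K\kappa(\epsilon')}+\frac2{k\,\kappa(\epsilon'\sqrt{n/d})}\lesssim\frac1{\mathcal C_K(\epsilon')},$$
where the last step is the argument of (4). Optimising over $\epsilon'$ completes the proof. ∎
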